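# Efficiency Limits for Mixture Proportion Estimation with an Unknown Anchor Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The proportion of inliers in a contaminated sample can be estimated at the parametric rate when some simple region, the anchor set, contains no outliers. Nguyen and Matias (2014) computed the optimal asymptotic variance for this problem in the multiple testing model. They conjectured that no estimator attains it when the anchor set is unknown. We prove the conjecture: every estimator exceeds the optimal variance at a generic distribution, even if all densities are smooth and the likelihood ratio is monotone. The bound is nevertheless the right infimum. For each $\varepsilon>0$ we give one estimator whose asymptotic mean squared error is within $\varepsilon$ of the bound at every distribution whose anchor set lies in a given VC class. Both results hold whether the inlier law is known or only sampled. We also find the exact price of approaching the bound in the multiple testing model: the worst-case risk grows by the factor $(2+o(1))\log(1/\varepsilon)$. Finally, we determine which prior restrictions on the anchor threshold restore exact efficiency.

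## 1 Introduction

Many learning procedures begin by estimating how much of a sample comes from a reference distribution. In multiple testing this is the fraction of true nulls. In novelty detection it is the fraction of clean data. In learning from positive and unlabeled examples it is the class prior.

Without assumptions, this proportion can only be estimated at arbitrarily slow rates (Blanchard et al., 2010). The usual remedy is to assume a region in which no outlier falls. Conditions of this kind give rates of $\sqrt{\log n/n}$ (Scott, 2015) and $n^{-1/2}$ (Nguyen & Matias, 2014; Ramaswamy et al., 2016; Garg et al., 2021). These results leave open the constant, which determines how much data is lost by not knowing the region.

**Contamination model:** We observe $n$ independent draws from
$$F=\theta H+(1-\theta)G,\qquad 0<\theta<1,$$
where $H$ is the inlier law and $G$ is an unknown outlier law. An *anchor set* is a set $A$ with $G(A)=0$ and $\delta:=H(A)\in(0,1)$. We always take it maximal, meaning that $G(B)=0$ implies $H(B\setminus A)=0$. There are two sampling schemes:

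- $H$ is known. We then put $\rho=0$.
- $H$ is unknown, and we have an independent calibration sample of $m$ draws from it, with $n/m\to\rho\in(0,\infty)$.

**The efficiency problem:** An oracle that knows $A$ divides the observed frequency of $A$ by its inlier probability. Its asymptotic variance is
$$\sigma^2=\frac{\theta(1-\theta\delta)}{\delta}+\rho\,\frac{\theta^2(1-\delta)}{\delta}.\tag{1}$$

Nguyen and Matias (2014) study p-values. There $H$ is uniform on $[0,1]$, and $G$ has a continuous nonincreasing density that vanishes exactly on $A=[1-\delta,1]$. The oracle is the estimator of Storey (2002) with the ideal threshold. They show that (1) is the semiparametric efficiency bound, and conjecture that no estimator attains it when $\delta$ is unknown.

The usual lower bounds do not decide this. They concern risks that are uniform over neighborhoods, while the conjecture allows convergence to be arbitrarily slow from one distribution to another. Moreover, as we show, no fixed gap above $\sigma^2$ exists.

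**Main contributions:**

- We prove the conjecture under both sampling schemes. Every estimator fails to attain $\sigma^2$ outside a meagre set of smooth models (Theorem 4.1).
- For anchor sets in any VC class, we construct an estimator with asymptotic mean squared error at most $\sigma^2+\varepsilon$ everywhere. It can be tuned to be exactly efficient under any prescribed margin condition (Theorem 4.2).
- We find the optimal trade-off between $\varepsilon$ and the worst-case risk in the p-value model, including its leading constant (Theorem 4.3).
- We characterize the sets of candidate thresholds for which an efficient estimator exists (Theorem 4.4).

**Other related works:** Storey (2002), Celisse and Robin (2010), and Gao and Roquain (2026) estimate the null proportion from the flat part of the p-value distribution. Blanchard et al. (2010) and Garg et al. (2021) select a set by minimizing an upper confidence bound on a ratio of frequencies. We know of no earlier estimator shown to approach (1) throughout the model.

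Ritov and Bickel (1990) gave the classical examples of unattainable information bounds. In their examples the parametric rate itself fails. Here the rate is attainable, and the bound can be approached arbitrarily closely.

Several of our tools are borrowed. The estimator compares candidates in pairs, as in Lepski (1990). The lower bound uses the integration by parts behind the van Trees inequality (Gill & Levit, 1995). Logarithmic trade-offs between risk at a point and risk elsewhere appear in Bickel (1983) and Brown and Low (1996). In Lemma A4 we get a one-sided bound by dropping the outliers' contribution, as do Blanchard et al. (2010) and, for conformal Storey statistics, Vejling et al. (2025).

## 2 Preliminaries

***Notations:*** We write $P=(H,F)$ for a model, and also for the law of the data under it. Let $F_n$ be the empirical measure of the contaminated sample. Let $\hat H$ be $H$ if it is known, and the empirical measure of the calibration sample otherwise. We write $H(u)=\int u\,dH$. The positive constants $C,c$ may change between lines. Unless indicated, they depend only on $\rho$ and the VC dimension.

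### 2.1 The oracle and efficiency

For a set $S$, define
$$R(S)=\frac{F_n(S)}{\hat H(S)},\qquad e(S)=(1-\theta)G(S),\qquad \nu(S)=\sqrt n\,\big[(F_n-F)(S)-\theta(\hat H-H)(S)\big].$$
The error of the ratio splits into a nonnegative bias and a noise term:
$$\sqrt n\,(R(S)-\theta)=\frac{\sqrt n\,e(S)+\nu(S)}{\hat H(S)}.\tag{2}$$
The oracle is $\theta_n^*=\min\{R(A),1\}$, with value $1$ if $\hat H(A)=0$. Since $e(A)=0$, the variable $Z_n^*=\sqrt n(\theta^*_n-\theta)$ converges in law to $N(0,\sigma^2)$, and its second moment converges to $\sigma^2$.

For a sequence of estimators $\hat\theta_n$, possibly randomized, put $Z_n=\sqrt n(\hat\theta_n-\theta)$ and
$$L_{n,M}(P)=\mathbb E_P\min\{Z_n^2,M^2\},\qquad v(P)=\sup_{M}\ \limsup_{n\to\infty}L_{n,M}(P).$$
The estimator *attains the bound* at $P$ if $v(P)\le\sigma^2(P)$.

This requirement is weak. It holds if $Z_n$ converges in law to $N(0,\sigma^2)$, and it holds if $\limsup_n\mathbb E Z_n^2\le\sigma^2$. It does not ask for regularity or for a limit law.

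### 2.2 Smooth threshold models

Let $\mathcal P$ be the set of triples $(h,r,\lambda)\in C^\infty[0,1]\times C^\infty[0,1]\times(0,1)$ such that
$$h>0,\quad r>0,\quad \int h=\int hr=1,\quad r'<0\text{ on }[0,\lambda),\quad r'=0\text{ on }[\lambda,1].$$
The triple represents the model in which $H$ has density $h$ and $F$ has density $hr$. Thus $\theta=r(1)$ and $A=[\lambda,1]$. When $H$ is known we fix $h\equiv1$, and $\mathcal P$ is then contained in the model of Nguyen and Matias. Let $\mathcal P_\lambda$ be the slice with threshold $\lambda$.

We use the product topology. The condition $r'<0$ on $[0,\lambda)$ is a countable intersection of open conditions, and each other condition is open or closed. Hence $\mathcal P$ and its slices are $G_\delta$ subsets of a Polish space, and Baire's theorem holds in them. A set is *meagre* if it is a countable union of nowhere dense sets. The complement of a meagre set is dense.

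## 3 Proposed estimation procedure

Let $\mathcal S$ be a VC class of sets that contains $A$. We assume it is pointwise measurable, so suprema and selections can be taken over a countable subclass. Examples are halfspaces, boxes, and the superlevel sets of a fixed classifier score.

By (2), outliers in $S$ push $R(S)$ upward. We therefore distrust $S$ if some other set has a noticeably smaller ratio. Define
$$D(S,S')=\sqrt n\,\big[F_n(S)\hat H(S')-F_n(S')\hat H(S)\big],$$
$$\omega(S,S')=\big[(F_n+\hat H)(S\triangle S')+n^{-1/4}\big]^{1/4},\qquad T(S)=\hat H(S)\sup_{S'\in\mathcal S}\frac{D(S,S')}{\omega(S,S')}.$$
The tolerance $\omega$ shrinks as the two sets approach each other. This forces the bias of a trusted set near $A$ to be $o(n^{-1/2})$. A constant tolerance would only bound it by $O(n^{-1/2})$.

> **Procedure 1**
>
> **Input:** the data, the class $\mathcal S$, and a level $K\ge1$.
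>
> 1. For each $S\in\mathcal S$ with $\hat H(S)>0$, compute $J(S)=\max\{T(S),K\}/\hat H(S)$.
> 2. Choose $\hat S$ with $J(\hat S)\le(1+1/n)\inf_S J(S)$.
> 3. Return $\hat\theta_n=\min\{R(\hat S),1\}$. If there is no candidate, return $1$.

**Complexity:** For a threshold class and a calibration sample, the data distinguish at most $n+m+1$ candidates. The procedure then takes $O((n+m)^2)$ operations. We make no computational claim for general VC classes.

**Limitations:** The efficiency guarantees are asymptotic, and the maximal anchor set must belong to $\mathcal S$. The constants linking $K$ to the excess variance are not optimized.

## 4 Main results

The first theorem proves the conjecture of Nguyen and Matias.

**Theorem 4.1.** *Under either sampling scheme and for every sequence of estimators, the set $\{P\in\mathcal P: v(P)\le\sigma^2(P)\}$ is meagre. In particular, no estimator is asymptotically efficient throughout $\mathcal P$, or throughout any nonempty open subset of it.*

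*Proof.* See Appendix A.1. ∎

*Remark.* A category argument first makes pointwise efficiency nearly uniform on an open set. There, an integration by parts forces the estimator to agree with the oracle. The estimator then inherits the oracle's bias when outlier mass of order $n^{-1/2}$ is placed inside the anchor set.

The positive result involves the margin function
$$\gamma_P(s)=\sup\{H(S\setminus A): S\in\mathcal S,\ e(S)\le s\}.$$
By maximality of $A$, the measure $H(\cdot\setminus A)$ is absolutely continuous with respect to $G$. Hence $\gamma_P(s)\to0$ as $s\to0$, for every $P$.

**Theorem 4.2.** *Under either sampling scheme, Procedure 1 has the following properties over the models with $A\in\mathcal S$.*

*(i) For fixed $K\ge1$ and every $P$,*
$$\limsup_n\mathbb E_P(Z_n-Z_n^*)^2\le Ce^{-cK^2},\qquad \limsup_n\mathbb E_PZ_n^2\le\sigma^2(P)+Ce^{-cK^2}.$$

*(ii) For fixed $K\geq 1$ and every $\delta_0>0$,*
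$$\limsup_n\ \sup_{P:\,\delta\ge\delta_0}\mathbb E_PZ_n^2\le CK^2/\delta_0^6.$$

*(iii) Let $K=K_n\to\infty$. At every $P$ with $K_n^4\,[\gamma_P(n^{-1/3})+n^{-1/4}]\to0$, we have $\mathbb E_P(Z_n-Z_n^*)^2\to0$.*

*Proof.* See Appendix A.2. ∎

*Remark.* The constants in (i) do not depend on $P$. One choice of $K$, of order $\sqrt{\log(1/\varepsilon)}$, therefore gives excess at most $\varepsilon$ everywhere. By (iii), for any prescribed function $\gamma$ tending to $0$ at $0$, a slowly growing $K_n$ is exactly efficient at all $P$ with $\gamma_P=O(\gamma)$. So the conjecture becomes false once any margin condition is imposed, however weak.

The growth of the worst-case risk in (ii) cannot be avoided. Fix $\delta_0\in(0,1)$, and let $\mathcal N(\delta_0)$ be the p-value model of Nguyen and Matias restricted to $\delta\ge\delta_0$. Define
$$\mathcal M(\varepsilon)=\inf\Big\{\limsup_n\sup_{P\in\mathcal N(\delta_0)}\mathbb E_PZ_n^2\ :\ v\le\sigma^2+\varepsilon\text{ on }\mathcal N(\delta_0)\Big\},$$
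where the infimum is over all sequences of estimators.

**Theorem 4.3.** *As $\varepsilon\to0$,*
$$\mathcal M(\varepsilon)=(2+o(1))\Big(\frac1{\delta_0}-1\Big)\log\frac1\varepsilon .$$

*Proof.* See Appendix A.3. ∎

*Remark.* For $\delta_0\le1/2$, Storey's estimator with the fixed threshold $1-\delta_0$ has worst-case risk $1/\delta_0-1$. Near-efficiency multiplies this by $(2+o(1))\log(1/\varepsilon)$.

The last theorem concerns prior knowledge of the threshold.

**Theorem 4.4.** *Let $\Lambda\subset(0,1)$ be nonempty. Under either sampling scheme, some estimator attains the bound throughout $\bigcup_{\lambda\in\Lambda}\mathcal P_\lambda$ if and only if no point of $\Lambda$ is the limit of a strictly increasing sequence in $\Lambda$.*

*Proof.* See Appendix A.4. ∎

## 5 Examples and analysis

**A fixed threshold can be wasteful.** In the p-value model with $\theta=\delta=0.8$, the bound is $\sigma^2=0.36$. Storey's estimator at the customary threshold $1/2$ has asymptotic variance $0.96$, so it needs $8/3$ times as much data. Procedure 1 recovers all but an arbitrarily small part of this loss.

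**Standard alternatives allow exact efficiency.** If $G$ has density proportional to $(\lambda-x)_+^{p}$ with $p>0$, then $\gamma_P(s)=O(s^{1/(p+1)})$. If its density is proportional to $e^{-1/(\lambda-x)}$ on $[0,\lambda)$, then $\gamma_P(s)=O(1/\log(1/s))$. The single choice $K_n=\max\{1,\log\log n\}$ is efficient in all these cases.

**Countability does not suffice.** By Theorem 4.4, efficiency is possible if $\lambda$ is known to lie in $\{1/2,1/3,1/4,\dots\}$. It is impossible if $\lambda$ is only known to be rational.

## 6 Conclusion

When the anchor set is unknown, the oracle variance can be approached within any $\varepsilon$ at all distributions, but it cannot be attained at all of them. In the p-value model, approaching it costs a factor $(2+o(1))\log(1/\varepsilon)$ in worst-case risk. We have not determined the sharp constant of this trade-off for sampled inlier laws or for general VC classes.

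## Appendix A: Theoretical details and proofs

### A.1 Impossibility of exact efficiency

In this subsection $\mathcal Q$ is either $\mathcal P$ or one of its slices, and topological terms refer to $\mathcal Q$. The law of the data is continuous in total variation on $\mathcal Q$, and $\theta$ and $\sigma^2$ are continuous. Hence each $L_{n,M}$ is continuous and $v$ is Borel. Put
$$d_k(P,\tilde P)=\|h-\tilde h\|_{C^k}+\|r-\tilde r\|_{C^k}.$$

**Lemma A1 (near-efficiency forces agreement with the oracle).** *Let $V\subset\mathcal Q$ be open with $\sigma^2$ bounded on $V$, and let $0<\varepsilon\le1$. Suppose $\{v\le\sigma^2+\varepsilon\}\cap V$ is not meagre. Then for every large $n$ there is $P_n\in V$ with*
$$P_n\big(\sqrt n\,|\hat\theta_n-\theta_n^*|>1\big)\le42\varepsilon .$$

*Proof.* Let $\sigma^2\le B$ on $V$ and set $M=(B+3)/\sqrt\varepsilon$. The closed sets
$$\mathcal C_N=\{P: L_{n,M}(P)\le\sigma^2(P)+2\varepsilon\text{ for all }n\ge N\}$$
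cover $\{v\le\sigma^2+\varepsilon\}$. So some $\mathcal C_N$ has an interior point $P^0=(h,r,\lambda)$ in $V$. Write $\sigma_0^2=\sigma^2(P^0)$.

*A nearly least favorable path.* For small $\xi>0$, take a smooth $u:[0,1]\to[0,1]$ equal to $0$ on $[0,\lambda-2\xi]$ and to $1$ on $[\lambda-\xi,1]$. With $\theta,\delta,F,H$ evaluated at $P^0$, define the densities
$$g_t=hr\Big(1+\frac t\delta\,(u-F(u))\Big),\qquad h_t=h\Big(1-\frac{t\rho\theta}\delta\,(u-H(u))\Big).$$
On each side of $[\lambda-2\xi,\lambda-\xi]$, the ratio $g_t/h_t$ is a constant multiple of $r$. On that interval, $r'$ is negative and bounded away from zero. Hence $P^t=(h_t,g_t/h_t,\lambda)$ lies in $\mathcal C_N\cap V$ for small $|t|$.

Let $\theta(t)=\theta(P^t)$. Let $\Delta$ be $n^{-1/2}$ times the $t$-derivative of the log-likelihood of all the data, and put $I_n(t)=\mathbb E_{P^t}\Delta^2$. Then
$$\theta'(0)=\frac{\theta(1-F(u))}\delta+\frac{\rho\theta^2(1-H(u))}\delta,\qquad \lim_nI_n(0)=\frac{\operatorname{Var}_Fu}{\delta^2}+\frac{\rho\theta^2\operatorname{Var}_Hu}{\delta^2}.$$
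Both tend to $\sigma_0^2$ as $\xi\to0$. Choose $\xi$, and then $\tau>0$, so that for $|t|\le\tau$ and large $n$ we have $P^t\in\mathcal C_N\cap V$ and each of $\sigma^2(P^t)$, $\theta'(t)$, $I_n(t)$ is within $\varepsilon$ of $\sigma_0^2$.

*Integration by parts.* Draw $t$ from a $C^1$ density $\pi$ on $[-\tau,\tau]$ that vanishes at both endpoints, and draw the data from $P^t$. Expectations now refer to this joint law. Let $\psi$ clip its argument to $[-M,M]$, and let $Z$ be either $Z_n$ or $Z_n^*$. The anchor set does not depend on $t$, so in both cases $Z=\sqrt n(\text{statistic}-\theta(t))$.

For large $n$,
$$\mathbb E\psi(Z)^2\le\sigma_0^2+3\varepsilon .$$
For $Z_n$ this follows from the definition of $\mathcal C_N$, and for $Z_n^*$ from bounded convergence. Markov's inequality gives $\mathbb P(|Z|\ge M)\le\varepsilon/(B+3)$.

The product of $\pi(t)$, the likelihood and $\psi(Z)$ is absolutely continuous in $t$ and vanishes at $\pm\tau$. Integrating its derivative over $t$ and the data gives
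$$\Big|\mathbb E[\psi(Z)\Delta]-\mathbb E\big[\theta'(t)\mathbb 1\{|Z|<M\}\big]\Big|\le\frac M{\sqrt n}\int|\pi'|.$$
Since $\sigma_0^2-\varepsilon\le\theta'(t)\le B+1$, we get $\mathbb E[\psi(Z)\Delta]\ge\sigma_0^2-3\varepsilon$ for large $n$. Therefore
$$\mathbb E(\psi(Z)-\Delta)^2\le(\sigma_0^2+3\varepsilon)-2(\sigma_0^2-3\varepsilon)+(\sigma_0^2+\varepsilon)=10\varepsilon .$$
This holds for both choices of $Z$, so $\mathbb E(\psi(Z_n)-\psi(Z_n^*))^2\le40\varepsilon$. Adding the two clipping probabilities gives $\mathbb P(|Z_n-Z_n^*|>1)\le42\varepsilon$. Some value $t=t_n$ satisfies the same bound, and we take $P_n=P^{t_n}$. ∎

Call $w\in C^\infty[0,1]$ a *profile with threshold $\bar\lambda$* if $0\le w\le1$, $w'<0$ on $[0,\bar\lambda)$, and $w=0$ on $[\bar\lambda,1]$. For $P=(h,r,\lambda)$ with $\lambda<\bar\lambda<1$, define
$$\Gamma(P,w)=\frac{\big(H(w\mathbb 1_A)/\delta\big)^2}{\operatorname{Var}_F(w/r)}>0 .$$

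**Lemma A2 (agreement with the oracle creates bias nearby).** *Fix $P\in\mathcal Q$, such a profile $w$, a number $0<\Gamma<\Gamma(P,w)$, an integer $k$, and $\eta\in(0,1)$. There are a neighborhood $V$ of $P$ and a number $z_0$, not depending on the estimator, with the following property.*

*Let $z\ge z_0$ and $\varepsilon=e^{-z^2/(2\Gamma)}$. If $\{v\le\sigma^2+\varepsilon\}\cap V$ is not meagre, then for every large $n$ there is $Q_n\in\mathcal P_{\bar\lambda}$ with*
$$d_k(Q_n,P)<\eta,\qquad Q_n(Z_n\ge z)\ge1-\eta .$$

*Proof.* By continuity we can choose $0<\beta<\beta_1$ and $j>0$ with $\beta^2/j>\Gamma$, and an open neighborhood $V$ of $P$ on which:

- the threshold is below $\bar\lambda$, and the $d_k$-distance to $P$ is below $\eta/2$;
- $\theta$ and $\delta$ stay in a compact subset of $(0,1)$;
- $H(w\mathbb 1_A)/\delta\ge\beta_1$ and $\operatorname{Var}_F(w/r)\le j$.

Take $P_n\in V$ from Lemma A1. In the rest of the proof, $h,r,H,F,A,\delta$ and $\theta_n^*$ refer to $P_n$, and all estimates are uniform over $V$. Put $\kappa=z/\beta$, $s=\kappa/\sqrt n$, and
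$$Q_n=\Big(h,\ \frac{r+sw}{1+sH(w)},\ \bar\lambda\Big).$$
Then $Q_n\in\mathcal P_{\bar\lambda}$, and $d_k(Q_n,P)<\eta$ for large $n$.

*The old oracle is biased under $Q_n$.* Applying (2) under $Q_n$ to the set $A$ gives
$$\sqrt n\,(R(A)-\theta(Q_n))=\frac{\kappa H(w\mathbb 1_A)/(1+sH(w))+\nu(A)}{\hat H(A)} .$$
Here $\nu(A)$ is centered with bounded variance, and $\hat H(A)-\delta\to0$ in probability. Also $\kappa H(w\mathbb 1_A)/\delta\ge z\beta_1/\beta$, which exceeds $z$ by a fixed factor. By Chebyshev's inequality, for $z\ge z_0$ and large $n$,
$$Q_n\big(\sqrt n(\theta_n^*-\theta(Q_n))\ge z+1\big)\ge1-\eta/3.\tag{A.1}$$
Truncation at $1$ has no effect here, because $\theta(Q_n)$ is bounded away from $1$.

*The estimator still follows the old oracle.* The calibration sample has the same law under $P_n$ and $Q_n$. So the log-likelihood ratio is $\ell=\sum_{i\le n}\log(1+y(X_i))$, where $X_1,\dots,X_n$ is the contaminated sample and
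$$y=\frac{s\,(w/r-H(w))}{1+sH(w)},\qquad F(y)=0,\qquad nF(y^2)\le\kappa^2j,\qquad \|y\|_\infty=O(s).$$
Taylor expansion gives
$$F\big((1+y)\log(1+y)\big)=(\tfrac12+O(s))F(y^2),\qquad F\big((1+y)\log^2(1+y)\big)=(1+O(s))F(y^2).$$
Under $Q_n$, the mean of $\ell$ is thus at most $\kappa^2j/2+o(1)$, and its variance is at most $\kappa^2j+o(1)$. Put $\ell_0=\kappa^2j/2+2\kappa\sqrt{j/\eta}$. Then $Q_n(\ell>\ell_0)\le\eta/3$ for large $n$, and so
$$Q_n\big(\sqrt n|\hat\theta_n-\theta_n^*|>1\big)\le\eta/3+42\,\varepsilon\, e^{\ell_0}.$$
Since $j/\beta^2<1/\Gamma$, the last term is at most $\eta/3$ once $z_0$ is large. Combining this with (A.1) proves the lemma. ∎

**Lemma A3 (uniform tightness on an open set).** *Suppose $v\le\sigma^2$ on a nonempty open set $U_0\subset\mathcal Q$, apart from a meagre set. Then there are a nonempty open $U\subset U_0$ and numbers $z_1,N$ such that $P(|Z_n|\ge z_1)\le1/4$ for all $P\in U$ and $n\ge N$.*

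*Proof.* Shrink $U_0$ so that $\sigma^2\le B$ on it, and put $z_1=2\sqrt{B+1}$. The closed sets $\{L_{n,z_1}\le B+1\text{ for all }n\ge N\}$ cover a nonmeagre subset of $U_0$. One of them therefore contains a nonempty open $U\subset U_0$. Markov's inequality gives the claim. ∎

**Proof of Theorem 4.1.** Suppose $\{v\le\sigma^2\}$ is not meagre in $\mathcal P$. Being Borel, it has the Baire property, so it contains a nonempty open set apart from a meagre set. Take $U,z_1,N$ from Lemma A3, and pick $P=(h,r,\lambda)\in U$.

Choose $k$ and $\eta<1/2$ so that $U$ contains every model within $d_k$-distance $\eta$ of $P$ whose threshold is within $\eta$ of $\lambda$. Apply Lemma A2 with a profile whose threshold lies in $(\lambda,\min\{\lambda+\eta,1\})$, and with $z\ge\max\{z_0,z_1\}$. Its hypothesis holds because $v\le\sigma^2$ on the nonempty open set $V\cap U$, apart from a meagre set.

For large $n$ we obtain $Q_n\in U$ with $Q_n(Z_n\ge z_1)>1/2$. This contradicts Lemma A3. ∎

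### A.2 Analysis of Procedure 1

We use the following standard inequality. It combines the expectation bound for VC classes (Giné & Guillou, 2001, Proposition 2.1) with Talagrand's inequality (Bousquet, 2002).

*Let $\mathcal B$ be a pointwise measurable VC class with $Q(B)\le s\le2$ for all $B\in\mathcal B$. Let $\hat Q$ be the empirical measure of $N$ independent draws from $Q$, and put $l=\log(6/s)$. For every $x\ge0$, with probability at least $1-e^{-x}$,*
$$\sqrt N\sup_{B\in\mathcal B}|\hat Q(B)-Q(B)|\le C\Big(\sqrt{s(l+x)}+\frac{l+x}{\sqrt N}\Big),\tag{A.2}$$
*where $C$ depends only on the VC dimension.*

Let $\mathcal B$ consist of $A$ and all sets $A\setminus S$ and $S\setminus A$ with $S\in\mathcal S$. Its VC dimension is bounded in terms of that of $\mathcal S$. Put $\mu=F+H$ and define
$$\zeta(B)=\sqrt n\,\big(|F_n(B)-F(B)|+|\hat H(B)-H(B)|\big),$$
$$\Xi=\sup_{B\in\mathcal B}\frac{\zeta(B)}{(\mu(B)+n^{-1/4})^{1/4}},\qquad W=6\,\Xi\,(1+2\Xi n^{-1/4})^{1/4}.$$

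**Lemma A4.** *For large $n$, uniformly over models with $A\in\mathcal S$:*

*(a) Each moment of $W$ is bounded, and $\mathbb P(W>y)\le Ce^{-cy^2}$ for $0\le y\le n^{1/4}$. This remains true if $A$ is replaced by any fixed member of $\mathcal S$ in the definition of $\mathcal B$.*

*(b) For all $S\in\mathcal S$, we have $|\nu(S)|\le\zeta(S)\le W$ and $\zeta(A\triangle S)\le W$.*

*(c) For all $S\in\mathcal S$, we have $D(A,S)\le W\omega(A,S)$. Hence $T(A)\le\hat H(A)W$.*

*Proof.* (a) Let $s_i=2^{1-i}$, for $i$ from $0$ to the first index with $s_i\le n^{-1/4}$. Apply (A.2) to each sample and each class $\{B\in\mathcal B:\mu(B)\le s_i\}$, with $x+i+2$ in place of $x$. The failure probabilities sum to at most $e^{-x}$.

Every $B\in\mathcal B$ lies in one of these classes with $\mu(B)+n^{-1/4}\ge s_i/2$. Divide (A.2) by $(s_i/2)^{1/4}$. Since $s_i^{1/4}\sqrt{i+1}$ is bounded and $s_i\ge n^{-1/4}/2$, we get
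$$\mathbb P\big(\Xi>C(1+\sqrt x+xn^{-1/4})\big)\le e^{-x}.$$
This bounds all moments of $\Xi$, and hence of $W$. It also gives $\mathbb P(\Xi>y)\le Ce^{-cy^2}$ for $y\le n^{1/4}$. In that range, $W>y$ implies $\Xi>y/12$. The argument did not use that $A$ is the anchor set.

(b) We have $\zeta\le2\Xi$ on $\mathcal B$. The indicators of $S$ and of $A\triangle S$ are signed sums of at most three indicators from $\mathcal B$.

(c) Substitute $F_n=\theta\hat H+e+\nu/\sqrt n$ into the definition of $D$, and use $e(A)=0$:
$$D(A,S)=\nu(A)\hat H(S)-\big(\sqrt n\,e(S)+\nu(S)\big)\hat H(A).$$
Dropping the outlier term $e(S)\ge0$ gives
$$D(A,S)\le|\nu(A)|\,\hat H(A\triangle S)+|\nu(A\setminus S)|+|\nu(S\setminus A)|.$$
Write $\omega=\omega(A,S)$. The first term is at most $2\Xi\omega$, because $\hat H(A\triangle S)\le\min\{1,\omega^4\}\le\omega$. For $B=A\setminus S$ or $B=S\setminus A$,
$$\mu(B)+n^{-1/4}\le\omega^4+2\Xi n^{-1/2}\le\omega^4(1+2\Xi n^{-1/4}).$$
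So each remaining term is at most $\Xi\omega(1+2\Xi n^{-1/4})^{1/4}$. The sum is at most $W\omega$. ∎

**Proof of Theorem 4.2.** Write $a=\hat H(A)$, $b=\hat H(\hat S)$, $\hat\omega=\omega(A,\hat S)\le2$, and $K_A=\max\{T(A),K\}$. The event $a<\delta/2$ is empty if $H$ is known, and otherwise has probability at most $e^{-m\delta^2/2}$. Since $|Z_n|$ and $|Z_n^*|$ are at most $\sqrt n$, this event contributes $o(1)$ to each risk, uniformly over $\delta\ge\delta_0$. We assume $a\ge\delta/2$ from now on.

*Step 1: a deterministic comparison.* The inequality $J(\hat S)\le(1+1/n)J(A)$ gives
$$\frac1b\le\Big(1+\frac1n\Big)\frac{K_A}{Ka},\qquad \frac{T(\hat S)}b\le\frac{2K_A}a.\tag{A.3}$$
By the definition of $T$ and the antisymmetry of $D$,
$$-\frac{T(A)}a\,\hat\omega\le D(\hat S,A)\le\frac{T(\hat S)}b\,\hat\omega .$$
Since $D(\hat S,A)=ab\sqrt n\,(R(\hat S)-R(A))$, we obtain
$$|Z_n-Z_n^*|\le\sqrt n\,|R(\hat S)-R(A)|\le\frac{4K_A^2\,\hat\omega}{Ka^3}.\tag{A.4}$$
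Lemma A4 gives $K_A\le\max\{W,K\}$ and $|Z_n^*|\le W/a$. Therefore
$$|Z_n|+|Z_n^*|\le C(K+W^2)/\delta^3.\tag{A.5}$$
Together with Lemma A4(a), this proves (ii).

*Step 2: the good event.* Fix $P$, suppose $K=o(n^{1/16})$, and put $\gamma_n=\gamma_P(n^{-1/3})$. Let $\mathcal G=\{W\le K/(2\delta)\}$. The following bounds hold on $\mathcal G$ for all large $n$.

First, $a\le2\delta$, so $T(A)\le aW\le K$ and $K_A=K$. Then (A.3) gives $b\ge a-1/n$. By (2) and (A.4),
$$e(\hat S)=b\,(R(\hat S)-\theta)-\nu(\hat S)/\sqrt n=O(K/\sqrt n),$$
so $e(\hat S)\le n^{-1/3}$. Hence
$$H(\hat S\setminus A)\le\gamma_n,\qquad H(A)-H(\hat S)\le\frac1n+\frac{2W}{\sqrt n}\le n^{-1/3}.\tag{A.6}$$
It follows that $H(A\triangle\hat S)\le2\gamma_n+n^{-1/3}$. Also $F(A\triangle\hat S)\le H(A\triangle\hat S)+e(\hat S)$. By Lemma A4(b), $\hat\omega^4\le4\gamma_n+2n^{-1/4}$. Substituting into (A.4) gives
$$|Z_n-Z_n^*|\le C\delta^{-3}K\,(\gamma_n+n^{-1/4})^{1/4}\quad\text{on }\mathcal G.\tag{A.7}$$
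The right side tends to $0$ for fixed $K$, and also under the hypothesis of (iii).

*Step 3: the bad event.* By (A.5), the Cauchy–Schwarz inequality and Lemma A4(a),
$$\mathbb E\big[(|Z_n|+|Z_n^*|)^2\mathbb 1_{\mathcal G^c}\big]\le CK^2\delta^{-6}e^{-cK^2/\delta^2}+o(1).$$
Put $y=K/\delta\ge K$. Then $K^2\delta^{-6}\le y^6$ and $y^6e^{-cy^2}\le Ce^{-cK^2/2}$, which removes the dependence on $\delta$. Combining this with (A.7) and $\mathbb E(Z_n^*)^2\to\sigma^2$ proves (i) and (iii). ∎

### A.3 The exact price of near-efficiency

**Proof of Theorem 4.3.** *Lower bound.* Put $\bar\lambda=1-\delta_0$, and fix $0<\Gamma<1/\delta_0-1$ and $\eta\in(0,1)$. Consider $P=(1,r,\lambda)\in\mathcal P$ with $\lambda$ close to $0$ and $r$ uniformly close to $1$. Consider also a profile $w$ with threshold $\bar\lambda$ that is close to $\mathbb 1_{[0,\bar\lambda]}$ in $L^2$. In the limit,
$$\Gamma(P,w)\to\frac{\bar\lambda^2}{\bar\lambda(1-\bar\lambda)}=\frac1{\delta_0}-1 .$$
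We may therefore fix $P$ and $w$ with $\Gamma(P,w)>\Gamma$.

Suppose $v\le\sigma^2+\varepsilon$ on $\mathcal N(\delta_0)$, which contains both $\mathcal P_\lambda$ and $\mathcal P_{\bar\lambda}$. For small $\varepsilon$, Lemma A2 applies with $\mathcal Q=\mathcal P_\lambda$ and $z^2=2\Gamma\log(1/\varepsilon)$. It gives $\mathbb E_{Q_n}Z_n^2\ge(1-\eta)z^2$ for all large $n$. Since $\Gamma$ and $\eta$ were arbitrary, the lower bound follows.

*Upper bound.* We use a variant of Procedure 1 with a sharper tolerance. Write $S_d=[1-d,1]$ and $R(d)=R(S_d)$. Fix $\eta\in(0,1)$ and $K\ge1$. In this part, constants may depend on $\delta_0$.

Call $d\in[\delta_0,1]$ *accepted* if, for all $d'\in[\delta_0,d]$,
$$\sqrt n\,(R(d)-R(d'))\le K\Big[\sqrt{1/d'-1/d}+\eta\,(d-d'+n^{-1/4})^{1/8}\Big].$$
The value $\delta_0$ is always accepted. Let $\hat d$ be an accepted value within $1/n$ of the supremum of the accepted values. Acceptance is a semialgebraic condition, so $\hat d$ can be chosen measurably. The estimator is $R(\hat d)$.

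Use (2) for a lower bound, and acceptance with $d'=\delta_0$ for an upper bound:
$$-\frac W{\delta_0}\le Z_n\le\frac W{\delta_0}+K\big(\sqrt{1/\delta_0-1}+2\eta\big).\tag{A.8}$$
The worst-case root mean squared error is thus at most $K(\sqrt{1/\delta_0-1}+2\eta)+C$.

Next we bound the probability that the true value $\delta$ is rejected. For $d\in[\delta_0,\delta]$, put
$$Y(d)=\sqrt n\,(R(\delta)-R(d))=\frac{\nu(S_\delta)}\delta-\frac{\nu(S_d)}d .$$
It is centered and asymptotically normal, with variance $\theta(1/d-1/\delta)$.

For a small $s>0$, consider the grid points $d_i=\delta-is\ge\delta_0$, $i\ge0$. Let $W_i$ be $W$ with $S_{d_i}$ in place of $A$. For $\max\{\delta_0,d_i-s\}\le d\le d_i$ and large $n$,
$$|Y(d)-Y(d_i)|\le CW_i\,(d_i-d+n^{-1/4})^{1/4}\le CW_i\,(2s)^{1/8}(\delta-d+n^{-1/4})^{1/8}.\tag{A.9}$$
So $\delta$ is accepted provided that, for every $i$,
$$Y(d_i)\le K\sqrt{1/d_i-1/\delta}\qquad\text{and}\qquad CW_i(2s)^{1/8}\le\eta K .$$
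The first condition fails with limiting probability at most $e^{-K^2/2}$. By Lemma A4(a), we can choose $s=s(\eta,\delta_0)$ so that the second fails with limiting probability at most $Ce^{-K^2}$. There are at most $1+1/s$ grid points, so
$$\limsup_n\mathbb P(\delta\text{ is rejected})\le C_\eta e^{-K^2/2}.\tag{A.10}$$

Now work on the event that $\delta$ is accepted, where $\hat d\ge\delta-1/n$. By (2) and (A.8), $e(S_{\hat d})=O_P(n^{-1/2})$. Since $\gamma_P(s)\to0$ as $s\to0$, we get $\hat d-\delta=o_P(1)$ on this event. There are two cases.

- If $\hat d<\delta$, then (A.9) with $i=0$ gives $\sqrt n(R(\hat d)-R(\delta))=o_P(1)$.
- If $\hat d\ge\delta$, acceptance of $\hat d$ with $d'=\delta$ bounds this difference above by $o_P(1)$. Lemma A4(c) bounds it below by $-W\omega(S_\delta,S_{\hat d})/\delta_0^2=o_P(1)$.

Hence $Z_n-Z_n^*=o_P(1)$ on the acceptance event.

By (A.8), $\|Z_n\|_q\le C_qK$ for every $q$. Use uniform integrability on the acceptance event. On its complement, use Hölder's inequality and (A.10). This gives, at every $P\in\mathcal N(\delta_0)$,
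$$v(P)\le\sigma^2(P)+C_\eta K^2e^{-(1-\eta)K^2/2}.$$
The excess is at most $\varepsilon$ for some $K$ with $K^2=(2+o(1))\log(1/\varepsilon)/(1-\eta)$. Insert this $K$ into the worst-case bound. Letting $\varepsilon\to0$ and then $\eta\to0$ completes the proof. ∎

### A.4 Restricted sets of thresholds

**Proof of Theorem 4.4.** *Necessity.* Suppose $\lambda_i\uparrow\bar\lambda$ strictly, with all these points in $\Lambda$, and suppose an estimator attains the bound on all their slices. Apply Lemma A3 in $\mathcal P_{\bar\lambda}$. It gives a model $\bar P=(h,r,\bar\lambda)$ and numbers $k$, $\eta<1/2$, $z_1$, $N$ such that
$$Q(|Z_n|\ge z_1)\le1/4\quad\text{for all }n\ge N\text{ and all }Q\in\mathcal P_{\bar\lambda}\text{ with }d_k(Q,\bar P)<2\eta .$$

Let $r_i(x)$ be proportional to $r(\min\{x+\bar\lambda-\lambda_i,1\})$, normalized so that $\int hr_i=1$. It is smooth because $r$ is constant near $1$. Then $(h,r_i,\lambda_i)\in\mathcal P_{\lambda_i}$, and for large $i$ its $d_k$-distance to $\bar P$ is below $\eta$.

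Apply Lemma A2 at this model, with $\mathcal Q=\mathcal P_{\lambda_i}$, a profile with threshold $\bar\lambda$, and $z\ge\max\{z_0,z_1\}$. The resulting models $Q_n$ contradict the display above.

*Sufficiency.* The hypothesis says that each $\lambda\in\Lambda$ has an interval $(\lambda-\xi,\lambda)$ containing no point of $\Lambda$. Run Procedure 1 on the class of intervals $[x,1]$ with $K_n=1+\log n$, and write $\hat S=[\hat\lambda,1]$.

By Lemma A4(a), $\mathbb P(\mathcal G)\to1$. The density $h$ is bounded below, so (A.6) shows that on $\mathcal G$,
$$\lambda-o(1)\le\hat\lambda\le\lambda+O(n^{-1/3}).$$
Put $\tilde\lambda=\inf\big(\Lambda\cap[\hat\lambda-n^{-1/4},1)\big)$, with value $1/2$ if this set is empty. Then $\tilde\lambda=\lambda$ with probability tending to one. The estimator $\min\{R([\tilde\lambda,1]),1\}$ therefore equals the oracle with probability tending to one, so it attains the bound. ∎
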